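# Linear Convergence of a Modified Hestenes-Stiefel-Type Derivative-Free Method at a Class of Singular Solutions of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Zhu tested their Hestenes-Stiefel-type projection method on the system $x_i-\sin x_i=0$, whose Jacobian vanishes at the solution. We ask how fast the method converges at such a solution. Let $F$ be monotone and locally Lipschitz, with leading term $(\lambda_ix_i^3)_{i\le n}$ at the solution, in the $C^1$ sense and in some orthonormal basis, where $\lambda_i>0$. We prove that the method, with its finite-difference initial steplength and a backtracking factor of at least $1/3$, converges Q-linearly from every initial point. Its worst asymptotic factor is $1-(1+o(1))(2/K)^{1/3}$ as $K=\max_i\lambda_i\sum_i\lambda_i^{-1}\to\infty$. For the test system, $K=n$. Methods whose steps are bounded by a multiple of the residual converge no faster than $k^{-1/2}$ on these problems. For general homogeneous leading terms satisfying two positivity conditions, we obtain the rate $O(1/k)$. This becomes a linear rate under a sign condition, or after one test is added to the line search.

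**Keywords:** monotone equations; projection method; singular solution; linear convergence

## 1. Introduction

This paper concerns the system

$$F(x)=0,\tag{1}$$

where $F:R^n\to R^n$ is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in R^n.\tag{2}$$

When $n$ is large, a common approach is to combine the hyperplane projection of Solodov and Svaiter [2] with a spectral or conjugate gradient direction [3,4]. The NHZ method of Dai and Zhu [1] is of this kind. It uses the modified Hestenes-Stiefel direction of Dai and Wen [5], a line search with three terms and, in its implementation, the finite-difference initial steplength of Li and Li [4].

The third test problem of [1] is

$$F_i(x)=x_i-\sin x_i,\quad i=1,\dots,n.\tag{3}$$

Its Jacobian vanishes at the solution, yet only 5 to 12 iterations are reported. Is the convergence really linear at such a solution, and how does it depend on $n$? Earlier work on rates falls into three groups.

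For derivative-free projection methods, linear rates are proved under a local error bound (see Jin, Wang and Deng [7]) or strong monotonicity (see Yoon et al. [9]). Both hypotheses fail for (3). In fact, the basic framework of [7], the methods of Hamiss et al. [8] and the backtracking method of [9] cannot converge linearly on (3), by Proposition 1 below.

Newton's method converges linearly at many singular roots [10], with the classical factor $2/3$ at a scalar triple root. It needs Jacobians and linear solves.

For minimization, Polyak steps give linear rates at degenerate minima with homogeneous growth [11], and nearly linear rates under fourth-order growth [12]. These steps use objective values and information on the optimal value, which problem (1) does not supply.

We make two contributions. First, for homogeneous leading terms satisfying Assumption 2, we show that the NHZ error is $O(1/k)$, and we give two sufficient conditions for a linear rate (Theorem 2). Second, for diagonal cubic leading terms and a backtracking factor of at least $1/3$, we prove that the unmodified method converges linearly in every dimension and from every initial point. We also find the sharp asymptotics of its worst factor (Theorems 3 and 4). We know of no earlier linear rate for a conjugate gradient projection method at a solution where the Jacobian vanishes. The idea of viewing the residual as a probability distribution is borrowed from Akaike's study of steepest descent [13].

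Section 2 states the algorithm, and Section 3 proves its global convergence. Sections 4 and 5 contain the rates. Section 6 returns to (3), and Section 7 concludes.

## 2. Algorithm and the Restart Property

Write $F_k=F(x_k)$, $y_k=F_{k+1}-F_k$ and $w_k=y_k+\gamma\alpha_kd_k$. The direction of [1] is

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta^{\rm NHZ}_{k+1}d_k,\tag{4}$$

$$\beta_{k+1}^{\rm NHZ}=\frac{F_{k+1}^Ty_k}{d_k^Tw_k}-\mu\frac{\|y_k\|^2}{(d_k^Tw_k)^2}F_{k+1}^Td_k.\tag{5}$$

We set $\beta^{\rm NHZ}_{k+1}=0$ if $d_k^Tw_k=0$. The initial steplength, formula (31) of [1], is

$$\beta_k=\left|\frac{F_k^Td_k}{d_k^T(F(x_k+\epsilon d_k)-F_k)/\epsilon}\right|.\tag{6}$$

It is replaced by $1$ if it is undefined or less than $10^{-4}$. A trial steplength $\alpha$ is accepted if

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\min\{\|d_k\|^2,\ \|F(x_k+\alpha d_k)\|\|d_k\|^2,\ -F_k^Td_k\}.\tag{7}$$

**Algorithm 1** (NHZ method [1]).

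**Step 0:** Choose $x_0$, $\mu>1/4$, $\gamma,\sigma,\epsilon>0$ and $\rho\in(0,1)$. Set $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise compute $d_k$ and $\beta_k$ by (4)–(6).

**Step 2:** Let $\alpha_k$ be the first of $\beta_k,\rho\beta_k,\rho^2\beta_k,\dots$ satisfying (7). Put $z_k=x_k+\alpha_kd_k$, and stop if $F(z_k)=0$.

**Step 3:** Compute

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k),\tag{8}$$

increase $k$ by one and return to Step 1.

The experiments in [1] use $\rho=1/2$. We work in exact arithmetic, and statements about a run refer to runs that do not stop.

The *safeguarded variant* accepts $\alpha$ only if, in addition to (7),

$$-F(x_k+\alpha d_k)^Td_k\ge-\sigma'F_k^Td_k,\tag{9}$$

where $0<\sigma'<1$. This is a test of the type used by Iusem and Svaiter [14]. Algorithm 1 corresponds to $\sigma'=0$.

**Assumption 1.** *$F$ is monotone and locally Lipschitz, and it has a zero $x^*$.*

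Throughout, $e_k=\|x_k-x^*\|$, $l_k=\|z_k-x_k\|$ and $s_k=\|x_{k+1}-x_k\|$. By (8), $s_k\le l_k$.

The first part of the next lemma is Theorem 1 of [1], which goes back to Hager and Zhang [6]. The second is a form of the automatic restart studied by Gilbert and Nocedal [15].

**Lemma 1.** *With $\delta=1-1/(4\mu)$,*

$$F_k^Td_k\le-\delta\|F_k\|^2.\tag{10}$$

*If $\|y_k\|\le\gamma l_k/2$, then*

$$\|d_{k+1}+F_{k+1}\|\le\frac{2(1+\mu)\|y_k\|}{\gamma l_k}\|F_{k+1}\|.\tag{11}$$

**Proof.** Inequality (10) is clear when $d_k=-F_k$. Otherwise, with $a=F_{k+1}^Td_k/d_k^Tw_k$, it follows from

$$\beta_{k+1}^{\rm NHZ}F_{k+1}^Td_k=aF_{k+1}^Ty_k-\mu a^2\|y_k\|^2\le\|F_{k+1}\|^2/(4\mu).$$

Now let $r=2\|y_k\|/(\gamma l_k)\le1$. Then $d_k^Tw_k\ge\gamma l_k\|d_k\|/2$, so $|\beta_{k+1}^{\rm NHZ}|\|d_k\|\le(r+\mu r^2)\|F_{k+1}\|$. This gives (11). □

By (10), all sufficiently small $\alpha>0$ satisfy (7) and (9), so the line search is finite.

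## 3. Global Convergence Analysis

The convergence proof in [1] treats a constant initial steplength. It also bounds $d_k^Tw_k$ with $F(z_k)-F_k$ in place of $y_k$. We therefore give a separate proof.

**Theorem 1.** *Under Assumption 1, every run of Algorithm 1 or of the safeguarded variant converges to a zero of $F$, and $e_k$ is nonincreasing.*

**Proof.** From (8),

$$e_k^2-e_{k+1}^2=s_k^2+2s_k\frac{F(z_k)^T(z_k-x^*)}{\|F(z_k)\|}\ge s_k^2.\tag{12}$$

Hence $\{x_k\}$ is bounded and $s_k\to0$. Since (12) holds for every zero, it suffices to prove $\liminf\|F_k\|=0$.

Suppose that $\inf\|F_k\|>0$. Let $L$ be a Lipschitz constant on the ball of radius $e_0+1$ about $x^*$, and put

$$m_k=-\frac{F_k^Td_k}{\|d_k\|},\qquad c_k=\frac{s_k}{l_k}=-\frac{F(z_k)^Td_k}{\|F(z_k)\|\|d_k\|}.$$

Monotonicity gives $c_k\|F(z_k)\|\le m_k\le\|F_k\|$.

If $\alpha_k=\beta_k$, then $l_k\ge10^{-4}\delta m_k$. If $\alpha_k/\rho$ was rejected and $l_k\le\rho$, Lipschitz continuity gives $(1-\sigma')m_k\le(L+\sigma)l_k/\rho$. Thus $l_k\ge c\min\{1,m_k\}$ for some $c>0$.

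We claim that $c_k\to0$. Along a subsequence with $c_k$ bounded away from zero, we would have $l_k\to0$. Then $\|F(z_k)\|$, and hence $m_k$, would be bounded away from zero, contradicting the last bound.

Since $\|y_k\|\le Lc_kl_k$, (11) now gives $d_k+F_k\to0$. So $m_k$ and $l_k$ are bounded away from zero, and for large $k$, (7) yields

$$c_k\|F(z_k)\|\ge\sigma l_k\min\{1/2,\|F(z_k)\|\}.$$

It follows that $l_k\le\max\{1,2\|F_k\|\}/\sigma$, so $F(z_k)$ is bounded. The same inequality then bounds $c_k$ away from zero, a contradiction. □

## 4. Convergence Rate at Singular Solutions

From now on we translate $x^*$ to $0$.

**Assumption 2.** *$F$ is $C^1$ near $0$, and there is a $C^1$ map $H$, positively homogeneous of degree $p>1$, such that*

$$F'(x)=H'(x)+o(\|x\|^{p-1})\quad(x\to0).\tag{13}$$

*Moreover, $H(v)^Tv>0$ and $H(v)^TH'(v)H(v)>0$ for $v\ne0$.*

Then $F(x)=H(x)+o(\|x\|^p)$, and $F(x)^Tx\ge\chi\|F(x)\|\|x\|>0$ for small $x\neq0$ and some $\chi>0$. By monotonicity, $0$ is the only zero. The next observation shows that a fast method must take steps much longer than the residual.

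**Proposition 1.** *Under Assumptions 1 and 2, let $x_k\to0$ be any sequence with $x_k\ne0$ and $\|x_{k+1}-x_k\|\le C\|F(x_k)\|$. Then $e_k\ge ck^{-1/(p-1)}$ for some $c>0$ and all $k\geq1$.*

**Proof.** We have $e_{k+1}\ge e_k(1-C'e_k^{p-1})$. Hence $e_{k+1}^{1-p}\le e_k^{1-p}+C''$ for large $k$. □

This covers projection methods with bounded $\alpha_k$ and $\|d_k\|=O(\|F_k\|)$. It also covers any direction and any initial steplength under the rule $-F(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2$ of [3], because that rule and monotonicity imply $l_k\le\|F_k\|/\sigma$.

For a unit vector $v$ and $a\ge0$, define

$$B(v)=\frac{\|H(v)\|^2}{H(v)^TH'(v)H(v)},\qquad P(v,a)=H(v-aH(v))^TH(v).\tag{14}$$

Let $v_k=x_k/e_k$ and $a_k=\alpha_ke_k^{p-1}$. In the next lemma, $o(1)$ is bounded by a function of $e_{k-1}$ that tends to zero with $e_{k-1}$ and does not depend on the run. We put $e_{-1}=e_0$.

**Lemma 2.** *Under Assumptions 1 and 2, both versions of the method satisfy*

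$$d_k=-e_k^p(H(v_k)+o(1)),\qquad\beta_k=e_k^{1-p}(B(v_k)+o(1)).\tag{15}$$

*For every trial steplength $\alpha=ae_k^{1-p}\le\beta_k$,*

$$F(x_k+\alpha d_k)=e_k^p\big(H(v_k-aH(v_k))+o(1)\big),\tag{16}$$

*and failure of (7) implies $P(v_k,a)\le o(1)$. There is $c>0$ such that, when $e_{k-1}$ is small,*

$$a_k\ge c,\qquad\|z_k\|\ge ce_k,\qquad s_k\ge ce_k^2,\qquad e_k-e_{k+1}\ge cs_k.\tag{17}$$

**Proof.** By (13), $\|y_{k-1}\|\le Ce_{k-1}^{p-1}l_{k-1}$, so (11) gives the formula for $d_k$. The denominator of (6) equals

$$\int_0^1d_k^TF'(x_k+\xi\epsilon d_k)d_k\,d\xi=e_k^{3p-1}\big(H(v_k)^TH'(v_k)H(v_k)+o(1)\big).$$

This gives the formula for $\beta_k$, which is large and so is not reset. Equation (16) follows from (15).

The minimum in (7) is attained by its middle term, since $\|F(x_k+\alpha d_k)\|=o(1)$ and $-F_k^Td_k=(1+o(1))\|d_k\|^2$. Thus the right side of (7) is $O(e_k^{2p+1})$, while the left side is $e_k^{2p}(P(v_k,a)+o(1))$. This proves the statement on failure.

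Since $P(v,0)=\|H(v)\|^2$, all trials with $a$ below a fixed positive number satisfy (7) and (9). Hence $a_k\ge c$, and (7) gives $s_k\ge\sigma l_k^2\ge ce_k^2$.

If $v=aH(v)$, Euler's identity $H'(v)v=pH(v)$ gives $B(v)=a/p<a$. Therefore $v-aH(v)\ne0$ for $0\le a\le B(v)$, and compactness gives $\|z_k\|\ge ce_k$. Finally, (12) yields $2e_k(e_k-e_{k+1})\ge2\chi s_k\|z_k\|$. □

**Theorem 2.** *Under Assumptions 1 and 2, every run of Algorithm 1 satisfies $e_k=O(1/k)$. Moreover, $\limsup e_{k+1}/e_k<1$ holds*

*(a) for every run of Algorithm 1 with $\liminf P(v_k,B(v_k))>0$, and then $\alpha_k=\beta_k$ for all large $k$;*

*(b) for every run of the safeguarded variant.*

**Proof.** By (17), $e_{k+1}\le e_k-c^2e_k^2$ for large $k$, so $e_k=O(1/k)$.

In case (a), Lemma 2 shows that the first trial is eventually accepted, and so $\liminf P(v_k,a_k)>0$. In case (b), the same bound follows from (9). In both cases

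$$s_k=\frac{-\alpha_kF(z_k)^Td_k}{\|F(z_k)\|}\ge c'e_k$$

for some $c'>0$ and large $k$. The last inequality of (17) completes the proof. □

**Remark 1.** Condition (a) always holds for $H(v)=(v^TQv)^{(p-1)/2}Qv$ with $Q$ symmetric positive definite. Indeed, with $f=Qv$ we have $B(v)H(v)=\xi f$, where

$$\xi=\frac{\|f\|^2}{f^TQf+(p-1)\|f\|^4/v^TQv}.$$

Thus $P(v,B(v))$ has the sign of $\|f\|^2-\xi f^TQf$, which is positive.

For (3), however, $P(v,B(v))$ can be negative. By (19) below, it has the sign of $9S_4S_5-S_3S_6$, where $S_j=\sum_iv_i^{2j}$. For $n=10^5$ and the direction $(1,\frac14,\dots,\frac14)$, the ratio $S_3S_6/(S_4S_5)$ exceeds $9.2$. By continuity there are also directions where $P(v,B(v))=0$, and near them the projection step can be very short. We show next that every run eventually stays away from these directions.

## 5. Linear Convergence for Diagonal Cubic Singularities

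**Assumption 3.** *Assumptions 1 and 2 hold, $\rho\ge1/3$, and in some orthonormal basis*

$$H(x)=(\lambda_1x_1^3,\dots,\lambda_nx_n^3)^T,\qquad\lambda_i>0.\tag{18}$$

The map $F$ need not be separable or a gradient. Algorithm 1 is invariant under orthogonal changes of variables, so we work in this basis.

We often drop the index $k$, use $i,j$ for coordinates, and mark the next iterate by $+$. Put

$$\zeta_i=\alpha_k\lambda_ix_i^2,\quad Z=\max_i\zeta_i,\quad t_i=\zeta_i/Z,\quad b_i=(1-\zeta_i)^3,\quad\kappa_k=-\frac{F(z_k)^Td_k}{\|F(z_k)\|^2}>0.$$

The ratios $t_i$ depend only on $x$. Let $E$ denote the mean over $i$ with weights proportional to $H_i(x)^2$, equivalently to $t_i^3/\lambda_i$. Then $E\zeta=a_k/(3B(v_k))$ and

$$\frac{P(v_k,a_k)}{\|H(v_k)\|^2}=Eb=1-3E\zeta+E[\zeta^2(3-\zeta)].\tag{19}$$

The same formulas hold for any trial steplength. Define

$$g(\zeta)=\zeta(1-\zeta)^3,\qquad\bar\kappa=27/8.$$

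The function $g$ increases on $[0,1/4]$ to the value $27/256$ and strictly decreases afterwards.

**Lemma 3.** *(a) If $0\le\kappa\le4$, then on $[0,\infty)$ we have $1-\kappa g>0$, and $\zeta(1-\kappa g(\zeta))^2$ is strictly increasing.*

*(b) We have $g(Zt)>g(Z)$ if $Z\ge1/3$ and $5/9\le t<1$, and also if $Z\ge1$ and $0<t<1$.*

**Proof.** (a) We have $\kappa g\le27/64$. The derivative in question is

$$(1-\kappa g(\zeta))\big(1-3\kappa\zeta(1-3\zeta)(1-\zeta)^2\big).$$

It is positive because $3\zeta(1-3\zeta)(1-\zeta)^2<1/4$.

(b) The case $Z\ge1$ follows from the shape of $g$. For $1/3\le Z<1$,

$$\frac{g(Zt)}{g(Z)}=t\Big(\frac{1-Zt}{1-Z}\Big)^3\ge t\Big(\frac{3-t}2\Big)^3.$$

The right side equals $6655/6561$ at $t=5/9$, increases up to $t=3/4$, and then decreases to $1$ at $t=1$. □

A *limit state* of a run is a limit of $(t_1,\dots,t_n,Z,\kappa_k)$ along a subsequence. We use the same letters for limit states. Since $\kappa_k$ can be small, it matters that the errors in the next lemma are proportional to $\kappa_k$.

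**Lemma 4.** *Under Assumption 3, $Z$ and $\kappa_k$ are bounded along every run, and $\sum\kappa_k=\infty$. With $h=\kappa_k/(1-\kappa_kg(Z))$,*

$$x_i^+=x_i(1-\kappa_kg(\zeta_i))+o(\kappa_ke_k),\tag{20}$$

$$t_i^+=t_i\big[1-h\,(g(Zt_i)-g(Z))\big]^2+o(\kappa_k).\tag{21}$$

*Every limit state has $\kappa=Eb/E[b^2]\in[0,\bar\kappa]$, and it satisfies $E\zeta=1/3$ or $Z\ge1$. In particular, $Z\ge1/3$.*

**Proof.** By (15), $Z$ is bounded and $E\zeta\le1/3+o(1)$. Jensen's inequality gives $E[b^2]\ge(2/3)^6-o(1)$. By (15) and (16),

$$\kappa_k=Eb/E[b^2]+o(1)\le(E[b^2])^{-1/2}+o(1)\le\bar\kappa+o(1).$$

If $\alpha_k=\beta_k$ along a subsequence, then $E\zeta=1/3$ in the limit. If instead $\alpha_k/\rho$ is rejected along a subsequence, its limiting values $\zeta_i'=\zeta_i/\rho$ satisfy $0<E\zeta'\le1/3$ and $E[(1-\zeta')^3]\le0$. By (19), some $\zeta_i'$ is at least $3$. Hence $Z\ge3\rho\ge1$.

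Since $x^+=x-\kappa_k\alpha_kF(z_k)$, (16) gives (20). Thus

$$\alpha_k\lambda_i(x_i^+)^2=\zeta_i(1-\kappa_kg(\zeta_i))^2+o(\kappa_k).$$

By Lemma 3(a), the maximum over $i$ is $Z(1-\kappa_kg(Z))^2+o(\kappa_k)$. Division gives (21).

Finally, (20) gives $e_{k+1}\ge(1-C\kappa_k)e_k$. Since $0<e_k\to0$, the series $\sum\kappa_k$ diverges. □

We will use the following principle twice. Suppose that a real sequence $\xi_k$ satisfies, for some $c>0$ and all large $k$,

$$\xi_{k+1}\ge\bar\xi\quad\Longrightarrow\quad\xi_{k+1}\le\xi_k-c\kappa_k.\tag{22}$$

Then $\xi_k<\bar\xi$ for all large $k$. Otherwise (22), applied backwards from arbitrarily large indices, would bound $\sum\kappa_k$. By compactness, (22) holds if $(\xi_{k+1}-\xi_k)/\kappa_k$ has a negative limit along every subsequence that defines a limit state and has $\xi_{k+1}\ge\bar\xi$.

**Lemma 5.** *Under Assumption 3, for each $i$, either $t_i\to1$ or $t_i<5/9$ for all large $k$.*

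**Proof.** Suppose that $t_i\le\vartheta$ infinitely often, where $5/9<\vartheta<1$. Consider a limit state of steps with $t_i\le\vartheta$ and $t_i^+\ge5/9$. By Lemma 3, the main term of (21) is strictly increasing in $t_i$ and is at most $5/9$ at $t_i=5/9$. So $5/9\le t_i\le\vartheta$ in the limit, and $D=g(Zt_i)-g(Z)>0$. Since $1-hD>0$,

$$\frac{t_i^+-t_i}{\kappa_k}\to-\frac{t_iD(2-hD)}{1-\kappa g(Z)}<0.$$

Thus (22) holds with $\bar\xi=5/9$ at all late steps with $t_i\le\vartheta$. In particular, such a step has $t_i^+\le\vartheta$. Hence (22) holds at all late steps. □

Let $I=\{i:t_i\to1\}$, which is not empty, and let $J$ be its complement. Define

$$K=\max_i\lambda_i\sum_{i=1}^n\lambda_i^{-1},\qquad\nu_j=\frac{\lambda_j^{-1}}{\sum_{i\in I}\lambda_i^{-1}},\qquad M=\sum_{j\in J}\nu_jt_j^3.$$

Then $\sum_J\nu_j\le K$. In a limit state, $E$ gives weight $1/(1+M)$ to $Z$ and weight $\nu_jt_j^3/(1+M)$ to $\zeta_j$ for $j\in J$. So $E\zeta=1/3$ is equivalent to

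$$3\sum_{j\in J}\nu_jt_j^3\zeta_j=M+1-3Z.\tag{23}$$

**Lemma 6.** *Under Assumption 3, $M<3$ for all large $k$.*

**Proof.** Consider a limit state of steps with $M^+\ge3$, and define the convex polynomial

$$\varphi(\xi)=\sum_{j\in J}\nu_jt_j^3\big[1-\xi(g(\zeta_j)-g(Z))\big]^6.$$

Then $\varphi(0)=M$, and $\varphi(h)\ge3$ by (21). Also by (21), $(M^+-M)/\kappa_k$ tends to a positive multiple of $(\varphi(h)-\varphi(0))/h$, read as $\varphi'(0)$ if $h=0$. In view of (22), it suffices to show that this quotient is negative. For $Z\ge1$, this follows from Lemma 3.

Let $1/3\le Z<1$, so that (23) holds. Put $\bar h=\bar\kappa/(1-\bar\kappa g(Z))\ge h$. We will prove

$$\varphi(\bar h)<\max\{M,3\}.\tag{24}$$

Given (24), convexity and $\varphi(h)\ge3$ force $M\ge3$. Then $\varphi(\bar h)<\varphi(0)$, and the quotient is negative by convexity.

To prove (24), let $\Gamma(\zeta)=(1-\bar\kappa g(\zeta))^6$ and $r=5Z/9$. By Lemma 5, $\zeta_j\le r$ for $j\in J$. On $[0,r]$ we have $g(\zeta)\ge(\zeta/r)g(r)$, so convexity of the sixth power gives

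$$\Gamma(\zeta)\le1-\frac\zeta r(1-\Gamma(r))\le1-3\omega\zeta,$$

where

$$\omega=\omega(Z)=\min\Big\{1,\ \frac3{5Z}\big(1-\Gamma(\max\{5Z/9,1/3\})\big)\Big\}.$$

Here we used $\Gamma(r)\le\Gamma(1/3)$ for $5/27\le r\le1/3$, which follows from Lemma 3(b). Summing and using (23), we obtain

$$\Gamma(Z)\varphi(\bar h)=\sum_J\nu_jt_j^3\Gamma(\zeta_j)\le(1-\omega)M+\omega(3Z-1)\le U(Z)\max\{M,3\},$$

where $U(Z)=1-\omega(Z)(4/3-Z)$.

It remains to check that $U<\Gamma$ on $[1/3,1]$. Both functions are nondecreasing there. In Table 1, the value of $U$ at each node is less than the value of $\Gamma$ at the preceding node. This proves the inequality on every subinterval. □

**Table 1.** Bounds for the rational numbers $U(Z)$ and $\Gamma(Z)$.

| $Z$ | 1/3 | 0.42 | 0.47 | 0.53 | 0.58 | 0.62 | 0.67 | 0.74 | 0.87 | 1 |
|---|---|---|---|---|---|---|---|---|---|---|
| $U(Z)<$ | | 0.087 | 0.137 | 0.197 | 0.290 | 0.374 | 0.470 | 0.585 | 0.750 | 0.869 |
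| $\Gamma(Z)>$ | 0.087 | 0.143 | 0.198 | 0.291 | 0.390 | 0.481 | 0.601 | 0.763 | 0.961 | |

**Theorem 3.** *Under Assumption 3, every run of Algorithm 1 satisfies $\limsup e_{k+1}/e_k<1$. For all large $k$ we have $\alpha_k=\beta_k$, so an iteration uses three evaluations of $F$.*

**Proof.** For the first trial $\beta_k$, we have $E\zeta=1/3+o(1)$. Hence $\max_i\zeta_i\le(1+M)/3+o(1)\le4/3+o(1)$, by Lemma 6. Now (19) gives

$$P(v_k,B(v_k))/\|H(v_k)\|^2\ge\tfrac53\cdot\tfrac19-o(1),$$

and Theorem 2(a) applies. □

We now determine the speed. Let $q(F)$ be the supremum of $\limsup e_k^{1/k}$ over all runs of Algorithm 1 with given parameters.

**Theorem 4.** *Under Assumption 3, $q(F)\le1-c_0K^{-1/3}$ for an absolute constant $c_0>0$, and*

$$q(F)=1-(1+o(1))\Big(\frac2K\Big)^{1/3}\qquad(K\to\infty),\tag{25}$$

*uniformly in $n$, $F$ and the parameters. For large $K$, there is a nonempty open set of initial points on which $e_{k+1}/e_k$ converges to a number of the form (25).*

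**Proof.** *Upper bound.* Fix $0<\eta<1/4$. Let $N\ge K$ be sufficiently large in terms of $\eta$ alone, and put $\theta=(2/N)^{1/3}$. Define

$$X=\sum_{j\in J}H_j(x)^2,\qquad Y=\sum_{i\in I}H_i(x)^2,\qquad\Phi=\max\{X,(2-\eta)Y\}.$$

The ratio $\Phi_k/e_k^6$ lies between positive constants. We will show that

$$\limsup\Phi_{k+1}/\Phi_k\le(1-(1-4\eta)\theta)^6.\tag{26}$$

This gives the upper bound in (25). Taking $\eta=1/8$ and $N$ a fixed large multiple of $K$ gives $c_0$.

It suffices to check (26) in a limit state, with $X,Y$ and their successors divided by $e_k^6$. By Theorem 3, (23) holds there, so $3Z-1\le M\le3$, $Z\le4/3$ and $\zeta_j\le20/27$ on $J$. Let $E'$ be the mean over $J$ with weights $\nu_jt_j^3/M$, when $M>0$. By (20),

$$X=MY,\qquad Y^+=(1-\kappa g(Z))^6Y,\qquad X^+=X\,E'[(1-\kappa g(\zeta))^6]\le X,$$

with $X^+=0$ if $M=0$.

If $Z\le1$, then $0\le b_i\le1$, so $\kappa\ge1$. If $Z=1+u$ with $0<u\le1/3$, then (23) gives $M\ge2+3u$ and $E'\zeta\le1/9-u/3$. Hence $E'b\ge(8/9+u/3)^3$ and $ME'b>1.4$. From

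$$\kappa=\frac{ME'b-u^3}{ME'[b^2]+u^6},\qquad(E'b)^2\le E'[b^2]\le E'b,$$

we get $1-u^3\le\kappa\le(8/9+u/3)^{-3}$. Since $u/(8/9+u/3)\le\min\{9u/8,1/3\}$, it follows that $\kappa u^3\le u/8$. Therefore, for $Z>1$,

$$\kappa Z\ge1,\qquad(1-\kappa g(Z))^6\le(1+u/6)^6\le1+3u/2\le M/2.\tag{27}$$

In each of the following cases, the term considered is at most $(1-c(\eta))\Phi$ with $c(\eta)>0$. This suffices for (26) when $N$ is large.

- If $Z\le1-\eta/6$, then $(2-\eta)Y^+\le(1-g(1-\eta/6))\Phi$.
- If $Z>1-\eta/6$, then $(2-\eta)Y^+\le\frac{2-\eta}{2-\eta/2}X$. For $Z\le1$ this follows from $M\ge3Z-1$, and for $Z>1$ from (27).
- If $M\le2-2\eta$, then $X^+\le\frac{2-2\eta}{2-\eta}\Phi$.
- If $M>2-2\eta$ and $Z\le1-\eta$, then $E'\zeta\ge\eta/9$ by (23). Also $\kappa g(\zeta_j)\ge(4/9)^3\zeta_j$, so $X^+\le(1-(4/9)^3\eta/9)X$.

It remains to bound $X^+$ when $M>2-2\eta$ and $Z>1-\eta$. Here $\kappa Z\ge1-\eta$. Put $\tilde t_j=\min\{t_j,4\theta/3\}$. Since $t_j\le5/9$, for small $\theta$ we have

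$$\kappa g(\zeta_j)\ge(1-\eta)t_j(1-4t_j/3)^3\ge(1-\eta)^2\tilde t_j.$$

The inequality $3t^4+\theta^4\ge4\theta t^3$ gives $t_j^3\tilde t_j\ge\frac43\theta t_j^3-\frac13\theta^4$. Summing with weights $\nu_j$ and using $\sum_J\nu_j\le N$, we find

$$E'\tilde t\ge\theta\Big(\frac43-\frac2{3M}\Big)\ge(1-\eta)\theta.$$

Consequently, for small $\theta$,

$$X^+/X\le1-6(1-\eta)^3\theta+15(4\theta/3)^2\le(1-(1-4\eta)\theta)^6.$$

This proves (26).

*Lower bound.* Let $\lambda_1$ be the largest coefficient. Now put $\nu_j=\lambda_1/\lambda_j$ for $j\ge2$ and $N=\sum_{j\ge2}\nu_j=K-1$. For $t_1=1$ and $t=(t_2,\dots,t_n)$, let $T(t)$ be the main term of (21), with

$$Z=\frac{1+\sum\nu_jt_j^3}{3(1+\sum\nu_jt_j^4)},\qquad\kappa=\frac{Eb}{E[b^2]}.$$

On the diagonal $t=(\tau,\dots,\tau)$, we have $Z=Z(\tau)=(1+N\tau^3)/(3+3N\tau^4)$. As $N\to\infty$, the difference $g(Z)-g(Z\tau)$ tends to $g(2/3)>0$ when $N\tau^3=1$, and to $g(4/3)<0$ when $N\tau^3=3$. For large $N$ it therefore has a zero $\tau$ in between, which gives a fixed point $t^*$ of $T$.

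At this point $g(Z)=g(Z\tau)$ is positive and tends to zero. Hence $Z<1$ and

$$Z\to1,\qquad N\tau^3\to2,\qquad\kappa\to1,\qquad h\to1,\qquad\tau Z'(\tau)\to2.$$

The differential of $T$ at $t^*$ is

$$dT_j=\big(1-2h\tau Zg'(Z\tau)\big)\,dt_j+2h\tau\big(g'(Z)-\tau g'(Z\tau)\big)\,dZ.$$

This is a multiple of the identity plus a map whose range is the diagonal. Its only possible eigenvalues are

$$\Lambda=1-2h\tau Zg'(Z\tau)\qquad\text{and}\qquad\Lambda+2h\tau Z'(\tau)\big(g'(Z)-\tau g'(Z\tau)\big).$$

Since $g'(Z\tau)\to1$ and $0>g'(Z)\to0$, both lie in $(0,1)$ for large $N$. So $T$ is a contraction on a small ball about $t^*$ in a suitable norm.

Suppose that $t$ lies in this ball and $e_{k-1}$ is small. By (19) and Lemma 2, the first trial is accepted. By (17) and (20), the run does not stop. Moreover $t^+=T(t)+o(1)$, with the uniform error of Lemma 2.

Therefore every sufficiently small $x_0$ whose ratios lie in the interior of the ball gives a run whose ratios stay in the ball and tend to $t^*$. These initial points form an open set. By (20),

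$$e_{k+1}/e_k\to1-\kappa g(Z\tau)=1-(1+o(1))(2/K)^{1/3}.\qquad\square$$

## 6. Application to the Test Problem

Problem (3) satisfies (18) with $\lambda_i=1/6$, so $K=n$.

**Corollary 1.** *On problem (3), Algorithm 1 with $\rho\ge1/3$ either stops at the solution or converges Q-linearly, for every $n$ and every $x_0$. Its worst factor is $q(F)=1-(1+o(1))(2/n)^{1/3}$. If $x_0$ has equal components and the run does not stop, then $e_{k+1}/e_k\to2/3$ in every dimension.*

**Proof.** The first two statements follow from Theorems 3 and 4. Equal components remain equal. In that case all $t_i=1$, so $Z\to1/3$ and $\kappa_k\to27/8$. By (20), the ratio tends to $1-\frac{27}8g(\frac13)=\frac23$. □

Five of the six initial points in [1] have equal components. For such points the residual asymptotically shrinks by the factor $8/27$ per iteration, whatever the dimension. On the open set of Theorem 4, each additional digit of accuracy asymptotically costs a number of iterations of order $n^{1/3}$. Constant initial vectors therefore cannot reveal how the method scales on this problem.

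## 7. Conclusions

At the singular solutions considered here, the initial steplength (6) proposes steps as long as the error, and the middle term of the line search (7) allows them. For diagonal cubic leading terms and $\rho\ge1/3$, this gives linear convergence from every initial point, with the sharp worst factor (25). Methods whose steps are bounded by a multiple of the residual cannot improve on $k^{-1/2}$ for these problems.

For the other leading terms allowed by Assumption 2, we proved a linear rate only under the sign condition of Theorem 2(a) or with the safeguard (9). We do not know whether the unmodified method is always linear in that setting. Solutions where the Jacobian is singular but nonzero are not covered.

## References

1. Dai, Z.; Zhu, H. A modified Hestenes-Stiefel-type derivative-free method for large-scale nonlinear monotone equations. *Mathematics* **2020**, *8*, 168.
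2. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Kluwer: Dordrecht, The Netherlands, 1998; pp. 355–369.
3. Zhang, L.; Zhou, W.J. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
4. Li, Q.; Li, D.H. A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA J. Numer. Anal.* **2011**, *31*, 1625–1635.
5. Dai, Z.; Wen, F. Global convergence of a modified Hestenes-Stiefel nonlinear conjugate gradient method with Armijo line search. *Numer. Algorithms* **2012**, *59*, 79–93.
6. Hager, W.W.; Zhang, H. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **2005**, *16*, 170–192.
7. Jin, J.; Wang, H.; Deng, K. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924, **2024**.
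8. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570, **2026**.
9. Yoon, T.; Choudhury, S.; Greenberg, E.; Loizou, N. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, **2026**.
10. Decker, D.W.; Keller, H.B.; Kelley, C.T. Convergence rates for Newton's method at singular points. *SIAM J. Numer. Anal.* **1983**, *20*, 296–314.
11. Ren, T.; Cui, F.; Atsidakou, A.; Sanghavi, S.; Ho, N. Towards statistical and computational complexities of Polyak step size gradient descent. In *Proceedings of AISTATS*, **2022**.
12. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, **2024**.
13. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **1959**, *11*, 1–16.
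14. Iusem, A.N.; Svaiter, B.F. A variant of Korpelevich's method for variational inequalities with a new search strategy. *Optimization* **1997**, *42*, 309–321.
15. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
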